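Claude

*Autonomous unpublished manuscript*

# A SHORT EXISTENCE PROOF FOR WEIGHTED CENTERS IN SEMIDEFINITE PROGRAMMING

**ABSTRACT**

Sturm and Zhang showed that a semidefinite program with strictly feasible primal and dual solutions has a $W$-weighted center for every positive definite $W$. We prove this theorem by one compactness argument and two directional derivatives. The proof involves no Newton iteration, continuation, weighted barrier or triangular factorization. A comparison with the earlier proofs is included.

**Key words.** semidefinite programming, weighted center, v-space, merit function.

## 1. Introduction

If a linear program and its dual are strictly feasible, then the products $x_iz_i$ of the primal variables and the dual slacks can be given any positive values. One obtains the required solution, a *weighted center*, by minimizing a weighted logarithmic barrier; see Megiddo [8]. The target-following methods of Jansen et al. [6] rest on this fact.

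Several counterparts have been proposed for semidefinite programming. Monteiro and Pang [10] prescribed the matrix $XZ+ZX$ and proved existence through the theory of local homeomorphisms. Monteiro and Zanjácomo [11] extended their approach to other maps, while Brinkhuis, Luo and Zhang [1] based a different notion on the matrix logarithm.

Our subject is the notion of Sturm and Zhang [13], who prescribed the eigenvalues of $XZ$. Their main result [13, Theorem 4.1] is that, under the primal-dual Slater condition, every positive definite weight has a center. They estimate the error of a Newton step, prove that the iterates and the scaling matrices converge, and then reach the given weight through a chain of intermediate weights. This takes seven lemmas. The simplest earlier route that we know is through the weighted centers of Chua [3, 4, 5]. It uses a weighted barrier, built from the Cholesky factor or the leading principal minors of $X$ in a basis adapted to the weight.

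In this paper we show that neither construction is needed. We write $X=BB^{\mathrm T}$, leave the square matrix $B$ *free*, and minimize a function of $B^{\mathrm T}ZB$. Optimality with respect to $Z$ turns the gradient of this function into a feasible direction for $B$. Optimality along that one direction then forces the gradient to vanish.

Section 2 states the problem and introduces the function to be minimized. The theorem is proved in Section 3. In Section 4 we compare the proof with the barrier argument and identify the ideas that it borrows.

**Notation.** We write $\mathcal S$ for the space of real symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{tr}XY$, and $\mathcal S_{++}$ for the cone of positive definite matrices. Positive definiteness and semidefiniteness are indicated by $X\succ0$ and $X\succeq0$. The Frobenius norm is $\|\cdot\|_F$, and $\lambda_{\min}$ is the smallest eigenvalue. Each $X\succ0$ has a unique positive definite square root $X^{1/2}$. For $P,Y\in\mathcal S$ with $Y\succeq0$, we have

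$$P\bullet Y\ \ge\ \lambda_{\min}(P)\operatorname{tr}Y \tag{1}$$

and

$$(I+tP)^{1/2}=I+\tfrac t2P+O(t^2)\quad\text{as } t\to0. \tag{2}$$

Both relations are immediate in an eigenbasis of $P$.

## 2. The semidefinite programming problem in factored form

### 2.1. Problem statement

Let $C_1,C_2\in\mathcal S$, let $\mathcal A$ be a linear subspace of $\mathcal S$, and let $\mathcal A^\perp$ be its orthogonal complement in $\mathcal S$. The primal-dual problem is to minimize $X\bullet Z$ over

$$\mathcal F:=\{(X,Z)\mid X-C_1\in\mathcal A,\ \ Z-C_2\in\mathcal A^\perp,\ \ X\succeq0,\ \ Z\succeq0\}.$$

As in [13], the only hypothesis is the primal-dual Slater condition.

**Assumption 1.** *The set $\mathcal F$ contains a pair $(X_0,Z_0)$ with $X_0\succ0$ and $Z_0\succ0$.*

Scaling the problem by an invertible matrix $L$ gives the feasible set

$$\mathcal F(L):=\{(L^{-1}XL^{-\mathrm T},\,L^{\mathrm T}ZL)\mid (X,Z)\in\mathcal F\}.$$

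For $W\succ0$, a pair $(X,Z)\in\mathcal F$ is a *$W$-weighted center* if some such scaling takes it to $(W,W)$.

### 2.2. Factored pairs

We work with the set

$$\Omega:=\{(B,Z)\in\Re^{n\times n}\times\mathcal S\mid BB^{\mathrm T}-C_1\in\mathcal A,\ \ Z-C_2\in\mathcal A^\perp,\ \ B^{\mathrm T}ZB\succ0\}.$$

The last condition implies that $B$ is invertible and $Z\succ0$. Hence $(BB^{\mathrm T},Z)\in\mathcal F$ whenever $(B,Z)\in\Omega$.

Fix $W\succ0$. We look for a point of $\Omega$ with $B^{\mathrm T}ZB=W^2$. To this end we minimize over $\Omega$ the function

$$f(B,Z):=g(B^{\mathrm T}ZB),\qquad\text{where}\quad g(U):=W^{-4}\bullet U+\operatorname{tr}U^{-1}\quad\text{for }U\succ0.$$

Since $(U+H)^{-1}=U^{-1}-U^{-1}HU^{-1}+O(\|H\|_F^2)$, the gradient of $g$ is

$$\nabla g(U)=W^{-4}-U^{-2}. \tag{3}$$

## 3. Weighted centers

We first check that a minimizer exists.

**Lemma 3.1.** *Under Assumption 1, $f$ attains its minimum on $\Omega$.*

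**Proof:**
The point $(X_0^{1/2},Z_0)$ lies in $\Omega$. Let $\gamma$ be the value of $f$ there. It suffices to show that $K:=\{(B,Z)\in\Omega\mid f(B,Z)\le\gamma\}$ is compact.

For $(B,Z)\in K$, put $X=BB^{\mathrm T}$ and $U=B^{\mathrm T}ZB$. Both terms of $g(U)$ are positive, so each is at most $\gamma$. Therefore

$$U\succeq\gamma^{-1}I,\qquad \operatorname{tr}U\le\gamma/\lambda_{\min}(W^{-4}).$$

The first bound keeps every limit point of $K$ in $\Omega$, where $f$ is continuous. Thus $K$ is closed. Next, $(X-X_0)\bullet(Z-Z_0)=0$ and $X\bullet Z=\operatorname{tr}U$, so

$$Z_0\bullet X+X_0\bullet Z=\operatorname{tr}U+X_0\bullet Z_0. \tag{4}$$

The right-hand side is bounded on $K$. By (1), so are $\operatorname{tr}X=\|B\|_F^2$ and $\operatorname{tr}Z\ge\|Z\|_F$. Thus $K$ is bounded. □

The next lemma is the main step. It says that a constrained minimizer of $f$ yields an unconstrained stationary point of $g$.

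**Lemma 3.2.** *If $(B,Z)$ is a local minimizer of $f$ on $\Omega$, then $\nabla g(B^{\mathrm T}ZB)=0$.*

**Proof:**
Put $U=B^{\mathrm T}ZB$ and $R=\nabla g(U)\in\mathcal S$.

First vary $Z$. For $H\in\mathcal A^\perp$ and small $|t|$ we have $(B,Z+tH)\in\Omega$. Differentiating $f$ at $t=0$ gives

$$0=R\bullet(B^{\mathrm T}HB)=(BRB^{\mathrm T})\bullet H.$$

Hence $BRB^{\mathrm T}\in\mathcal A$.

Now vary $B$ along the curve $B(t):=B(I+tR)^{1/2}$, for small $|t|$. By what we have just shown,

$$B(t)B(t)^{\mathrm T}=BB^{\mathrm T}+tBRB^{\mathrm T}\in C_1+\mathcal A,$$

and by (2),

$$B(t)^{\mathrm T}ZB(t)=U+\tfrac t2(RU+UR)+O(t^2)\succ0.$$

So $(B(t),Z)\in\Omega$. Differentiating $f$ at $t=0$ and using (1), we find

$$0=\tfrac12R\bullet(RU+UR)=U\bullet R^2\ge\lambda_{\min}(U)\,\|R\|_F^2.$$

Hence $R=0$. □

The theorem of Sturm and Zhang follows at once.

**Theorem 3.1.** *Let Assumption 1 hold. Then every $W\in\mathcal S_{++}$ admits an invertible $L\in\Re^{n\times n}$ with*

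$$(LWL^{\mathrm T},\,L^{-\mathrm T}WL^{-1})\in\mathcal F\qquad\text{and}\qquad (W,W)\in\mathcal F(L).$$

**Proof:**
Let $(B,Z)$ be a minimizer given by Lemma 3.1. Lemma 3.2 and (3) show that $(B^{\mathrm T}ZB)^2=W^4$, and taking positive definite square roots gives $B^{\mathrm T}ZB=W^2$. With $L:=BW^{-1/2}$ we obtain

$$(LWL^{\mathrm T},\,L^{-\mathrm T}WL^{-1})=(BB^{\mathrm T},\,B^{-\mathrm T}W^2B^{-1})=(BB^{\mathrm T},Z)\in\mathcal F.$$

Scaling this pair by $L$ gives $(W,W)\in\mathcal F(L)$. □

## 4. Discussion

The closest earlier argument is the one provided by Chua's weighted barrier [3, 4]. In our notation it runs as follows. One changes basis so that $W^2=D=\operatorname{diag}(d_1,\dots,d_n)$ with $d_1\ge\dots\ge d_n>d_{n+1}:=0$. One then minimizes, over the primal feasible $X\succ0$, the function

$$C_2\bullet X-\sum_{k=1}^n(d_k-d_{k+1})\log\det X_{[k]}, \tag{5}$$

where $X_{[k]}$ is the leading $k\times k$ block of $X$. After proving that the minimum is attained, one shows that the sum in (5) has gradient $L_X^{-\mathrm T}DL_X^{-1}$, where $L_X$ is the Cholesky factor of $X$. This gradient is the dual solution, and undoing the change of basis gives the center.

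That proof is also short, and both proofs need an attainment step. What Section 3 removes is the construction on which the barrier proof depends: the ordered eigenbasis of $W$, the nested minors, and the identity linking their gradients to a triangular factor. No other special function takes the place of (5). Lemma 3.1 uses only that the sublevel sets of $g$ are compact subsets of $\mathcal S_{++}$, and Lemma 3.2 uses only that $g$ is differentiable. Any such $g$ whose only stationary point is $W^2$ would do.

In return for its extra structure, (5) is strictly convex and singles out one center, which is useful in algorithms. Our minimization problem is not convex in general and makes no such selection. Indeed, every $W$-weighted center $(X,Z)$, with scaling $L$, gives a minimizer $(LW^{1/2},Z)$.

Several ingredients of our proof are borrowed. Solving an equation by minimizing a merit function is a classical device, used for instance in the proof of the inverse function theorem in [12]. Identity (4) is the standard boundedness argument of interior point theory. Burer and Monteiro [2] used an unstructured factor of $X$ as the variable, for computational purposes. Sturm and Zhang [13] update their scaling matrix by a positive definite right factor, as we do with $B$. Finally, the positivity of $U\bullet R^2$ is the property that makes the search directions of Kojima, Shindoh and Hara [7] and Monteiro [9] well defined. Our contribution is the way these ingredients are combined in Lemma 3.2, which we have not seen elsewhere.

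The argument also applies to monotone linear complementarity problems, the setting of [7]. There the constraints may couple $X$ and $Z$, so that (5) has no direct counterpart. We record this only to illustrate the method; weighted paths for monotone problems are studied at length in [10, 11].

**Proposition 4.1.** *Let $\mathcal M\subseteq\mathcal S\times\mathcal S$ be a linear subspace of dimension $n(n+1)/2$ such that $P\bullet Q\ge0$ for all $(P,Q)\in\mathcal M$. If $X_0,Z_0,W\in\mathcal S_{++}$, then there is an invertible $L$ with*

$$(LWL^{\mathrm T},\,L^{-\mathrm T}WL^{-1})\in(X_0,Z_0)+\mathcal M.$$

**Proof:**
Replace the first two conditions in the definition of $\Omega$ by $(BB^{\mathrm T}-X_0,\,Z-Z_0)\in\mathcal M$. The proof of Lemma 3.1 applies with "$\le$" in (4), so $f$ has a minimizer $(B,Z)$. Put $U=B^{\mathrm T}ZB$ and

$$\mathcal N:=\{(P,Q)\in\mathcal S\times\mathcal S\mid(BPB^{\mathrm T},\,B^{-\mathrm T}QB^{-1})\in\mathcal M\}.$$

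Then $\dim\mathcal N=\dim\mathcal S$, and $P\bullet Q\ge0$ on $\mathcal N$. For $(P,Q)\in\mathcal N$, the curve $(B(I+tP)^{1/2},\,Z+tB^{-\mathrm T}QB^{-1})$ lies in $\Omega$ for small $|t|$. Differentiating $f$ along it shows that $\nabla g(U)$ is orthogonal to

$$T(P,Q):=\tfrac12(PU+UP)+Q.$$

If $T(P,Q)=0$, then $0=P\bullet T(P,Q)\ge U\bullet P^2$, so $P=0$ and then $Q=0$. The linear map $T:\mathcal N\to\mathcal S$ is therefore injective, and hence onto. It follows that $\nabla g(U)=0$, and we take $L=BW^{-1/2}$ as in Theorem 3.1. □
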